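# Semivectorial and scalar bilevel programming compared through one distance formula

Claude

*Autonomous unpublished manuscript*

**With a direct proof of the associated existence theorem**

We study an optimistic semivectorial bilevel program in Banach spaces with a convex lower level problem, together with the scalar bilevel program in which the leader also chooses the weights of the lower level objectives. Dempe and Mehlitz showed that the global minimizers of the two programs correspond. They also showed that, if the scalarized solution mapping is closed, a feasible point is a local minimizer exactly when it is one for each of its weights. We derive both results from one identity, which expresses the radius of optimality of a point as the minimum of a distance function over the simplex of weights. Its proof is an exchange of two infima. We also prove their existence theorem without scalarization, by a classical stability argument. This proof keeps their compactness and continuity assumptions but needs neither convexity, nor reflexivity, nor a finite-dimensional upper level space.

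**Keywords:** Bilevel programming, Existence theory, Local minimizers, Multiobjective optimization

**MSC:** 49J27, 90C29, 90C48

## 1 Introduction

In a semivectorial bilevel program, the follower has several objectives and answers each decision of the leader with a (weakly) efficient point. The model goes back to [Bonnel, 2006, Bonnel and Morgan, 2006]. If the follower's problem is convex, its weakly efficient points are the minimizers of weighted sums of the objectives. Handing the weights to the leader then produces an ordinary bilevel program, as in [Bonnel and Morgan, 2012, Dempe et al., 2013].

This transformation can create artificial local minimizers. The main result of [Dempe and Mehlitz, 2018], their Theorem 3.2, gives the correct relationship: under a closedness assumption, local optimality in the original problem is equivalent to local optimality in the scalarized one for *all* weights belonging to the given point. Their Theorem 3.1 treats global minimizers and is used to prove an existence result, their Theorem 4.5. A similar phenomenon for Lagrange multipliers was found in [Dempe and Dutta, 2012]. An abstract finite-dimensional version of the local theorem is [Benko and Mehlitz, 2021, Theorem 4.5], and local minimizers under general parametrizations are studied in [Levin et al., 2022].

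The proofs of the local theorem by Dempe and Mehlitz and by Benko and Mehlitz, which are the simplest we know, proceed by contradiction. They take a sequence of better points, select a weight for each, extract a convergent subsequence, and pass to the limit. In this note, we compute the distance to the set of better points instead. The resulting identity gives both directions of the global and of the local theorem, with no sequence or selection to construct. It is a quantitative form of the familiar fact that projection along a compact factor is a closed map (the tube lemma, or Kuratowski's projection theorem).

For existence, we apply the direct method to the original problem, as is customary for scalar bilevel programs, see [Salas, 2025, Theorem 2.3.1]. The argument that weak efficiency passes to limits is not ours. It belongs to the stability theory of vector optimization, see [Sawaragi et al., 1985, Penot and Sterna-Karwat, 1986] and, for a recent instance, [Nghi et al., 2025, Theorems 3.1(d) and 4.1(d)]. Closedness and existence for finite-dimensional multiobjective bilevel programs are discussed in [Hoff and Mehlitz, 2024]. We observe that this argument replaces all the auxiliary results behind the Banach space theorem.

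After fixing notation, we state the two programs in Section 2 and compare their minimizers in Section 3. Section 4 treats existence, and Section 5 records what has been simplified. The only external tools are Weierstraß' theorem and the separation of a point from an open convex set in $\mathbb R^k$.

**Notation** Products of normed spaces carry the sum norm, and $|\cdot|_2$ is the Euclidean norm. We write $\operatorname{dist}(w,A):=\inf_{a\in A}\|w-a\|$, with $\operatorname{dist}(w,\varnothing)=\infty$. Inequalities between vectors, including strict ones, are meant in every component. The standard simplex is
$$\Delta^k:=\{z\in\mathbb R^k \mid z\ge 0,\ z_1+\dots+z_k=1\}.$$

Let $\Gamma\colon D\rightrightarrows\mathcal Y$ be a set-valued mapping from a subset of a Banach space to a Banach space, with graph $\operatorname{gph}\Gamma$. It is *closed at* $\bar x\in D$ if $(\bar x,y)\in\operatorname{cl}\operatorname{gph}\Gamma$ implies $y\in\Gamma(\bar x)$. This is the usual sequential definition, written with the norm closure. It is *lower semicontinuous* if $\{x\in D\mid \Gamma(x)\cap V\neq\varnothing\}$ is relatively open in $D$ for each open $V\subset\mathcal Y$.

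## 2 The model and its scalarized counterpart

Let $\mathcal X$ and $\mathcal Y$ be Banach spaces. The data are a set $X_{\rm ad}\subset\mathcal X$, a mapping $\Gamma\colon X_{\rm ad}\rightrightarrows\mathcal Y$, and functions $F\colon\mathcal X\times\mathcal Y\to\mathbb R$ and $f=(f_1,\dots,f_k)\colon\mathcal X\times\mathcal Y\to\mathbb R^k$. For $x\in X_{\rm ad}$, the follower's weakly efficient points form the set
$$\Psi_{\rm we}(x):=\{y\in\Gamma(x)\mid \text{no } v\in\Gamma(x) \text{ satisfies } f(x,v)<f(x,y)\}.$$
The semivectorial bilevel program is
$$F(x,y)\to\min_{x,y},\qquad x\in X_{\rm ad},\quad y\in\Psi_{\rm we}(x). \tag{SVBPP}$$
With $\Phi(x,z):=\operatorname{argmin}_y\{z\cdot f(x,y)\mid y\in\Gamma(x)\}$, its scalarized counterpart is
$$F(x,y)\to\min_{x,y,z},\qquad (x,z)\in X_{\rm ad}\times\Delta^k,\quad y\in\Phi(x,z). \tag{BPP}$$
The following assumption is in force until the end of Section 3.

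**Assumption 2.1.** *For each $x\in X_{\rm ad}$, the set $\Gamma(x)$ and the functions $f_1(x,\cdot),\dots,f_k(x,\cdot)$ are convex.*

This covers the setting of [Dempe and Mehlitz, 2018]. There, $\Gamma(x)=\{y\mid g(x,y)\in K\}$ for a convex cone $K$ and a $-K$-convex mapping $g(x,\cdot)$, so $\Gamma(x)$ is convex.

The two programs are linked by the textbook weighted-sum characterization
$$\Psi_{\rm we}(x)=\bigcup_{z\in\Delta^k}\Phi(x,z)\qquad(x\in X_{\rm ad}), \tag{1}$$
see [Ehrgott, 2005, Section 3.1]. Dempe and Mehlitz take (1) as known, and we recall the standard argument only for completeness. The inclusion $\supset$ holds because $a<b$ implies $z\cdot a<z\cdot b$ for $z\in\Delta^k$. Conversely, if $y\in\Psi_{\rm we}(x)$, the nonempty, open, convex set
$$C:=\{a\in\mathbb R^k\mid f(x,v)<a \text{ for some } v\in\Gamma(x)\}$$
does not contain $f(x,y)$. Separation gives $z\ne0$ with $z\cdot f(x,y)\le z\cdot a$ for all $a\in C$. Since $C+\mathbb R^k_+\subset C$, we have $z\geq0$ and may rescale to $z\in\Delta^k$. Letting $a$ decrease to $f(x,v)$ for each $v\in\Gamma(x)$ shows $y\in\Phi(x,z)$.

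## 3 On the minimizers of the two programs

Write $w=(x,y)$, and let $M$ be the set of feasible points $(w,z)$ of (BPP). The weights belonging to $w$ form the set
$$\Theta(w):=\{z\in\Delta^k\mid (w,z)\in M\}.$$
By (1), $w$ is feasible for (SVBPP) if and only if $\Theta(w)\ne\varnothing$.

Fix a feasible point $\bar w=(\bar x,\bar y)$ of (SVBPP). The feasible points of the two programs with a smaller objective value are
$$A:=\{w\in\operatorname{gph}\Psi_{\rm we}\mid F(w)<F(\bar w)\},\qquad B:=\{(w,z)\in M\mid F(w)<F(\bar w)\}.$$
We set
$$r:=\operatorname{dist}(\bar w,A),\qquad \rho(z):=\operatorname{dist}((\bar w,z),B)\quad(z\in\Delta^k).$$
By definition, $\bar w$ is a local minimizer of (SVBPP) exactly when $r>0$, and a global one exactly when $r=\infty$. We call $r$ its *radius of optimality*. For $z\in\Theta(\bar w)$, the number $\rho(z)$ has the same meaning for $(\bar w,z)$ in (BPP). Note that $\rho$ is defined on the whole simplex, including the weights for which $(\bar w,z)$ is infeasible.

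**Lemma 3.1.** *We have $r=\min_{z\in\Delta^k}\rho(z)$.*

*Proof.* By (1), $A$ is the image of $B$ under $(w,z)\mapsto w$. Hence
$$\inf_{z\in\Delta^k}\rho(z)=\inf_{(w,z')\in B}\ \inf_{z\in\Delta^k}\bigl(\|w-\bar w\|+|z'-z|_2\bigr)=\inf_{(w,z')\in B}\|w-\bar w\|=r.$$
As a distance function, $\rho$ is continuous or identically $\infty$, so it attains its infimum on the compact set $\Delta^k$. ∎

We begin with global minimizers. The next statement contains both parts of [Dempe and Mehlitz, 2018, Theorem 3.1].

**Theorem 3.2.** *Let $z\in\Theta(\bar w)$. Then $\bar w$ is a global minimizer of (SVBPP) if and only if $(\bar w,z)$ is a global minimizer of (BPP).*

*Proof.* Each of the conditions $r=\infty$ and $\rho(z)=\infty$ is equivalent to $B=\varnothing$. ∎

Now we turn to the main result, [Dempe and Mehlitz, 2018, Theorem 3.2]. Feasibility of $\bar w$ is tacit in its second assertion there, and we state it explicitly.

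**Theorem 3.3.** *Let $\bar w=(\bar x,\bar y)$ be feasible for (SVBPP).*

1. *If $\bar w$ is a local minimizer of (SVBPP), then $(\bar w,z)$ is a local minimizer of (BPP) for every $z\in\Theta(\bar w)$.*
2. *If $(\bar w,z)$ is a local minimizer of (BPP) for every $z\in\Theta(\bar w)$, and $\Phi$ is closed at every point of $\{\bar x\}\times\Delta^k$, then $\bar w$ is a local minimizer of (SVBPP).*

*Proof.* By Lemma 3.1, $r>0$ holds if and only if $\rho>0$ on $\Delta^k$. This gives the first assertion. For the second, let $z\in\Delta^k$. If $z\in\Theta(\bar w)$, then $\rho(z)>0$ by local optimality. Otherwise, closedness of $\Phi$ at $(\bar x,z)$ places $(\bar w,z)$ outside $\operatorname{cl}M\supset B$, so again $\rho(z)>0$. ∎

The two examples below are not needed for the proof. They show that neither hypothesis of the second assertion can be dropped. The first is taken from [Dempe and Mehlitz, 2018, Examples 2.3 and 3.3].

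**Example 3.4.** Let $X_{\rm ad}=\Gamma(x)=[0,1]$, $F(x,y)=y-x$, $f(x,y)=(xy,1-y)$, and $\bar w=(1,1)$. For $z=(s,1-s)$, the scalarized objective has slope $s(1+x)-1$ in $y$. Thus $\Theta(\bar w)$ corresponds to $s\in[0,\frac12]$. Points of $B$ have $y<1$, which forces $s\ge\frac1{1+x}\geq\frac12$. Moreover, $(1,y,\frac12,\frac12)\in B$ for all $y\in[0,1)$. Therefore
$$\rho(s,1-s)=\sqrt2\,\bigl(\tfrac12-s\bigr)\qquad\bigl(0\le s\le\tfrac12\bigr).$$
All weights of $\bar w$ but one yield local minimizers of (BPP), and yet $r=0$.

**Example 3.5.** Let $X_{\rm ad}=[0,1]$, $\Gamma(x)=\{y\in\mathbb R^2\mid xy_2=0\}$, $F(x,y)=-x$, $f(x,y)=(xy_1+y_2,-y_2)$, and $\bar w=0$. At $x=0$, the follower minimizes $(z_1-z_2)y_2$ over $\mathbb R^2$, so $\Theta(\bar w)=\{(\frac12,\frac12)\}$. At $x>0$, the follower minimizes $z_1xy_1$ over $\mathbb R\times\{0\}$, which is solvable only for $z_1=0$. Hence
$$B=(0,1]\times(\mathbb R\times\{0\})\times\{(0,1)\},\qquad \rho(z)=|z-(0,1)|_2 .$$
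Here $\rho$ is positive on $\Theta(\bar w)$, but $r=0$. The minimum is attained at $z=(0,1)$, and $\Phi$ is not closed at $(0,z)$.

## 4 Existence of solutions without scalarization

In this section, Assumption 2.1 is replaced by the following one.

**Assumption 4.1.** *The set $X_{\rm ad}$ is compact. The mapping $\Gamma$ is lower semicontinuous, and its graph is nonempty and weakly sequentially compact. The functions $F,f_1,\dots,f_k$ are weakly sequentially lower semicontinuous, and $f$ is continuous.*

These conditions all follow from Assumptions 2.1, 2.2, and 4.1 of [Dempe and Mehlitz, 2018], so the next result contains their Theorem 4.5. They additionally require a convex lower level problem, a reflexive space $\mathcal Y$, and a finite-dimensional space $\mathcal X$.

**Theorem 4.2.** *Under Assumption 4.1, (SVBPP) has a global minimizer.*

*Proof.* By Weierstraß' theorem, $f_1$ attains its minimum over $\operatorname{gph}\Gamma$. Any such minimizer is feasible for (SVBPP), because its first objective value cannot be lowered.

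So (SVBPP) has a minimizing sequence $\{(x_l,y_l)\}_{l\in\mathbb N}$. We may assume that it converges weakly to some $(\bar x,\bar y)\in\operatorname{gph}\Gamma$. Then $x_l\to\bar x$ in norm, since $X_{\rm ad}$ is compact. As $F(\bar x,\bar y)\le\liminf_l F(x_l,y_l)$, it remains to show $\bar y\in\Psi_{\rm we}(\bar x)$.

If this fails, there are $v\in\Gamma(\bar x)$ and $a\in\mathbb R^k$ with
$$f(\bar x,v)<a<f(\bar x,\bar y).$$
By continuity, $f<a$ on a product $U\times V$ of open neighborhoods of $\bar x$ and $v$. For large $l$, we have $x_l\in U$, and lower semicontinuity of $\Gamma$ provides some $v_l\in\Gamma(x_l)\cap V$. Weak sequential lower semicontinuity of $f_1,\dots,f_k$ gives $a<f(x_l,y_l)$ for large $l$ as well. Thus $f(x_l,v_l)<f(x_l,y_l)$, which contradicts $y_l\in\Psi_{\rm we}(x_l)$. ∎

If Assumption 2.1 holds too, Theorem 3.2 shows that (BPP) also has a global minimizer.

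## 5 Concluding remarks

For a convex lower level problem, the four assertions comparing (SVBPP) and (BPP), originally proved by separate arguments by contradiction, follow from the identity $r=\min\rho$. The earlier proof of the local theorem was already short, and ours still uses the compactness of $\Delta^k$ and the closedness of $\Phi$. The simplification is that they no longer have to be combined in a limiting argument. Compactness only ensures that a distance function has a minimum, and the hypotheses are then checked one weight at a time. The identity also gives the exact radius of optimality, even when $\Phi$ is not closed.

The original existence proof uses the characterization (1), the comparison of global minimizers, three lemmas on the scalarized problem, and a cited semicontinuity theorem for optimal value functions. The proof of Theorem 4.2 uses none of these. Its key step is classical, and we claim no novelty for that step.
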